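# A 4N-Frequency Threshold for Learning Grid Topology under Arbitrary Ambient Spectra

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Passive methods for topology estimation inspect the spectrum of ambient phase angles at a finite set of frequency points. This paper finds, up to an additive constant, how many points are needed for a guarantee that is uniform in the disturbance spectra. We consider connected, fully metered grids of $N\ge6$ buses that obey the linearized swing equations, with unknown positive parameters and mutually uncorrelated disturbances. Any $4N-4$ points separate any two grids with different topologies, by a margin independent of the disturbances. No set of $4N-19$ points does, wherever they are placed. There are then two topologies whose spectra coincide at these points when only two buses are disturbed, and come arbitrarily close when the other buses are disturbed weakly.

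With the same pattern of disturbances, we also construct a ladder with bounded parameters and damping of order $1/\log N$ in which one line outage is almost invisible on a prescribed band away from zero. Detecting it takes $\exp(cN/\log N)$ non-adaptive linear measurements from that band.

## 1. INTRODUCTION

Load fluctuations keep a power grid in constant small motion, and phasor measurement units record this motion. Talukdar, Deka, Lundstrom, Chertkov and Salapaka [1] showed that the records reveal which lines are in service, even when the grid has loops and neither its parameters nor the disturbance spectra are known. Their algorithm computes multivariate Wiener filters. It then discards each candidate edge whose filter has phase near $\pi$ on a finite set $\Omega$ of frequency points.

The guarantee in [1] sets aside pathological parameters, and it does not say how large $\Omega$ must be. One may hope that a better decision rule would remove the exceptions while using only a few points. We show that the exceptions can be removed, but that doing so uniformly in the disturbance spectra takes four points per bus.

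### 1.1 Prior Work

The journal version [2] of the phase test characterizes the cases in which it deletes a true line. Doddi et al. [3] use one frequency and a number of samples logarithmic in $N$. Their bound depends on the conditioning of the spectrum, and it requires the Wiener filter of every line to have an imaginary part bounded away from zero. Rayas et al. [4] assume that the input spectrum is known.

With the entire spectrum available, causal filtering recovers strictly causal networks [5], and spectral factorization identifies minimum-phase networks [6]. Neither argument applies at finitely many frequencies when the disturbance spectra are arbitrary. Undisturbed buses are treated for static power flow in [7]. Rin et al. [8] count the operating points needed when currents as well as voltages are measured. We know of no earlier lower bound that grows with $N$ on the number of frequency points.

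Several of our tools are classical. The invariant in Section 3 is an entry of Bristol's relative gain array [9]. Section 4 uses the Hermite–Biehler idea of building a stable polynomial from interlacing zeros. Section 5 uses the reconstruction of a mass–spring chain from a spectral measure, which goes back to Stieltjes and Krein (see [10]).

### 1.2 Contribution

Our main result is a **frequency threshold** for connected, fully metered grids with unknown positive parameters. Every set of $4N-4$ points separates different topologies uniformly in the disturbance spectra (Theorem 3.3). For $N\ge6$, every set of at most $4N-19$ points fails to do so (Theorem 4.2). The upper bound concerns identifiability, and we do not give an efficient algorithm.

The grids behind the lower bound have widely spread parameters. Our second result is a **nearly uniform ladder** in which everything is known except the status of one line (Theorem 5.1). Let $\delta$ be the ratio of damping to inertia. On any prescribed band away from zero, the outage changes the spectrum of a long enough ladder by a relative amount that is doubly exponentially small in $1/\delta$. For bounded parameters this order is optimal (Theorem 5.4).

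Both examples require the buses other than the two ends of the disputed line to be undisturbed or very weakly disturbed. Exact equality of spectra is proved only in the undisturbed case.

Section 2 states the model. Section 3 proves the upper bound and Section 4 the lower bound. Section 5 treats bands, and Section 6 concludes. Two analytic proofs are given in the appendices.

## 2. MATHEMATICAL FORMULATION

### 2.1 Swing Dynamics

A *grid* $\mathcal G$ is a connected graph on the buses $1,\dots,N$ with susceptances $b_{jk}>0$ on its lines, inertias $M_j>0$ and dampings $D_j>0$. Let $L$ be its weighted Laplacian and let $M,D$ be the diagonal matrices of inertias and dampings. The angle deviations obey

$$M\ddot\theta+D\dot\theta+L\theta=p .$$

We write $A(s)=Ms^2+Ds+L$. Primes refer to a second grid $\mathcal G'$ on the same buses.

### 2.2 Ambient Disturbances and Separation

The disturbances are zero-mean, wide-sense stationary and uncorrelated across buses, with spectral density $P(\omega)=\operatorname{diag}(\phi_j(\omega))\succeq0$. A bus with $\phi_j=0$ is *quiet*. For $\omega>0$ the angles have spectral density

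$$\Phi(\omega)=A(\mathrm i\omega)^{-1}P(\omega)A(\mathrm i\omega)^{-*}. \tag{1}$$

Zero frequency is excluded because the common angle drifts. When $P\succ0$, the Wiener filters are $W_{jk}=-(\Phi^{-1})_{jk}/(\Phi^{-1})_{jj}$. A rule that reads them on $\Omega$ therefore depends only on $\Phi|_\Omega$.

**DEFINITION 1.** Two grids with given disturbances are *$\varepsilon$-close* on $\Omega\subset(0,\infty)$ if

$$e^{-\varepsilon}\Phi'(\omega)\preceq\Phi(\omega)\preceq e^{\varepsilon}\Phi'(\omega)\qquad\text{for all }\omega\in\Omega .$$

The set $\Omega$ *separates* the grids if, for some $\varepsilon>0$, no choice of $P,P'\succ0$ makes them $\varepsilon$-close on $\Omega$.

Thus separation asks that some fixed relative accuracy tell the two grids apart, whatever the disturbances are. Put $T(s)=A'(s)A(s)^{-1}$. By (1), closeness at $\omega$ is equivalent to

$$e^{-\varepsilon}P'\preceq TPT^*\preceq e^{\varepsilon}P',\qquad T=T(\mathrm i\omega). \tag{2}$$

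## 3. A DISTURBANCE-FREE INVARIANT

Suppose that the line $(j,k)$ belongs to exactly one of the two grids. Define

$$\Gamma(s)=T_{jk}(s)\,(T(s)^{-1})_{kj},\qquad \mu=\frac{b_{jk}^2}{M_jM_k},$$

where $\mu$ is computed in the grid that contains the line.

**LEMMA 3.1.** *If the grids are $\varepsilon$-close at $\omega$ and $\phi_k(\omega)>0$, then $\Gamma(\mathrm i\omega)$ lies within distance $e^\varepsilon-1$ of $[0,\infty)$.*

**Proof.** Let $J,J'$ be the supports of $P,P'$. By (2), the matrices $TPT^*$ and $P'$ have the same range, so $T$ maps $\mathbb C^J$ onto $\mathbb C^{J'}$. If $j\notin J'$, then $T_{jk}=0$ and we are done.

Otherwise put $U=(P'_{J'J'})^{-1/2}T_{J'J}(P_{JJ})^{1/2}$. Its singular values lie in $[e^{-\varepsilon/2},e^{\varepsilon/2}]$. Since $(T_{J'J})^{-1}=(T^{-1})_{JJ'}$ and the diagonal factors cancel, $\Gamma=U_{jk}(U^{-1})_{kj}$. Hence

$$\bigl|\Gamma-|U_{jk}|^2\bigr|\le\|U\|\,\|U^{-1}-U^*\|\le e^\varepsilon-1.\qquad\blacksquare$$

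**LEMMA 3.2.** *The function $\Gamma$ is real rational, with a denominator of degree $4N-2$ whose roots have negative real part. At infinity, $\Gamma(s)=-\mu s^{-4}+O(s^{-5})$.*

**Proof.** If $A(s)v=0$ with $v\ne0$, then $(v^*Mv)s^2+(v^*Dv)s+v^*Lv=0$. So $\operatorname{Re}s<0$ or $s=0$. By connectivity, $\operatorname{adj}L$ is a positive multiple of $\mathbf 1\mathbf 1^T$. The derivative of $\det A$ at zero is therefore $\operatorname{tr}(D\operatorname{adj}L)>0$. Thus $\det A=s\chi(s)$, where $\chi$ has degree $2N-1$ and all its roots have negative real part.

Since $L'\operatorname{adj}L=0$, the matrix $\chi T=A'\operatorname{adj}A/s$ is polynomial. So is $\chi'T^{-1}$, where $\det A'=s\chi'$. Hence $\chi\chi'$ is a denominator for $\Gamma$.

Expanding the inverses at infinity gives

$$T_{jk}=\frac{L'_{jk}-(M'_j/M_j)L_{jk}}{M_ks^2}+O(s^{-3}),\qquad (T^{-1})_{kj}=\frac{L_{jk}-(M_k/M'_k)L'_{jk}}{M'_js^2}+O(s^{-3}).$$

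Exactly one of $L_{jk},L'_{jk}$ is nonzero. In either case the leading coefficients multiply to $-\mu$. $\blacksquare$

**THEOREM 3.3.** *Any set $\Omega$ of $4N-4$ positive frequencies separates any two $N$-bus grids with different topologies. The same margin holds if quiet buses are allowed, provided one end of a disputed line is disturbed throughout $\Omega$ in one of the grids.*

**Proof.** Name the grids and the line so that $\phi_k>0$ on $\Omega$. Write $\Gamma=n/d$ with $\deg d=4N-2$ and $\deg n=4N-6$. Consider the odd polynomial

$$n(s)d(-s)-n(-s)d(s).$$

If it vanished identically, $\Gamma$ would be even. It would then have no poles, by Lemma 3.2, and would be identically zero because it vanishes at infinity. This contradicts $\mu>0$.

The polynomial has degree at most $8N-9$, so it has at most $4N-5$ roots $\mathrm i\omega$ with $\omega>0$. These are exactly the positive frequencies at which $\Gamma(\mathrm i\omega)$ is real. By Lemma 3.1, closeness on $\Omega$ forces

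$$e^\varepsilon-1\ge\max_{\omega\in\Omega}|\operatorname{Im}\Gamma(\mathrm i\omega)|>0 .$$

The right side does not involve the disturbances. $\blacksquare$

## 4. LOWER BOUND FOR EVERY FREQUENCY SET

We first reduce the problem to two buses. Let $\Lambda$ be the Kron reduction of $A$ to buses $1,2$, that is, the $2\times2$ Schur complement. It is defined and invertible at $s=\mathrm i\omega$ because $\operatorname{Im}A=\omega D\succ0$.

**LEMMA 4.1.** *Suppose that row $l$ of $A'$ is a constant $a_l>0$ times row $l$ of $A$ for each $l\ge3$. Put $T_0=\Lambda'\Lambda^{-1}$. Let $P_0,P_0'$ be continuous positive diagonal spectra for buses $1,2$, satisfying*

$$e^{-\varepsilon}P_0'\preceq T_0P_0T_0^*\preceq e^\varepsilon P_0'$$

*on a compact set $\Omega\subset(0,\infty)$. If the other buses are quiet, the grids are $\varepsilon$-close on $\Omega$. If instead $\phi_l=\eta$ and $\phi_l'=a_l^2\eta$ for $l\ge3$, they are $(\varepsilon+o(1))$-close as $\eta\to0$.*

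**Proof.** By hypothesis, $T$ is block upper triangular with lower block $\operatorname{diag}(a_l)$. The upper left block of $A'^{-1}=A^{-1}T^{-1}$ shows that the upper left block of $T$ is $T_0$. The first claim now follows from (2). For the second, $P'^{-1/2}TP^{1/2}$ converges uniformly on $\Omega$ to $\operatorname{diag}(P_0'^{-1/2}T_0P_0^{1/2},I)$. $\blacksquare$

One can take $\varepsilon=0$ at any frequency where

$$\frac{T_{12}T_{21}}{T_{11}T_{22}}\in(-\infty,0). \tag{3}$$

Indeed, the off-diagonal entry of $T_0P_0T_0^*$ is $T_{11}\overline{T_{21}}\phi_1+T_{12}\overline{T_{22}}\phi_2$. Under (3) it vanishes for a positive ratio $\phi_2/\phi_1$, and we set $P_0'=T_0P_0T_0^*$.

**THEOREM 4.2.** *Let $N\ge6$ and let $\Omega$ be any set of at most $4N-19$ positive frequencies. There are two $N$-bus grids, with different parameter values and with graphs that differ exactly in the line $(1,2)$, which $\Omega$ does not separate. With suitable positive spectra at buses $1,2$ and all other buses quiet, $\Phi=\Phi'$ on $\Omega$.*

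We will make the ratio in (3) approximately a positive multiple of $F^2-t^2$. Here $t$ is a large constant, and $F$ is a rational function with one pair of poles per added bus. The square $F^2$ is real whenever $F$ is real or imaginary, and this can be arranged four times per pair of poles.

**Proof.** Put $q=N-5$. After adding points, we may assume that $\Omega=\{\omega_1<\dots<\omega_{4q+1}\}$.

*Step 1: the target function.* For $x\in\mathbb R^{4q+1}$ near $(\omega_l^2)_l$ and $\gamma>0$, let

$$H(s)=\prod_{l\text{ odd}}(s^2+x_l)+\gamma s\prod_{l\text{ even}}(s^2+x_l).$$

At $\gamma=0$ the roots are $\pm\mathrm i\sqrt{x_l}$ for odd $l$. Their derivatives with respect to $\gamma$ are

$$-\frac12\,\frac{\prod_{m\text{ even}}(x_m-x_l)}{\prod_{m\text{ odd},\,m\ne l}(x_m-x_l)}.$$

These are negative, since the two products have equally many negative factors. Fix a small $\gamma$. Then fix a small box $\mathcal X=\prod_l[\omega_l^2-\varrho,\omega_l^2+\varrho]$ made of disjoint intervals. On $\mathcal X$ the roots of $H$ are simple, nonreal and in the left half plane. Hence

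$$H=S_1\cdots S_{2q+1},\qquad S_k(s)=s^2+d_ks+e_k,$$

where $d_k,e_k>0$ depend continuously on $x$. Define

$$F(s)=\frac{\prod_{k>q}S_k(-s)}{\prod_{k\le q}S_k(s)}.$$

On the imaginary axis $F=\overline H/\prod_{k\le q}|S_k|^2$, so

$$\operatorname{Im}\bigl(F(\mathrm i\omega)^2\bigr)=-\frac{2\gamma\omega\prod_l(x_l-\omega^2)}{\prod_{k\le q}|S_k(\mathrm i\omega)|^4}. \tag{4}$$

Since $\sum_kd_k=\gamma$, partial fractions give

$$F(s)=s^2-\gamma s+c_0-\sum_{k\le q}\frac{u_ks^2+v_ks+w_k}{S_k(s)}. \tag{5}$$

Add a large constant multiple of $S_k$ to each numerator and adjust $c_0$. This makes $u_k,v_k,w_k$ positive and continuous on $\mathcal X$. Fix $t$ larger than the maximum of $|F(\mathrm i\omega)|$ over $\mathcal X\times\Omega$.

*Step 2: realizing the target.* Let $\xi>0$ be small. Below, $s=\mathrm i\omega$ and all error terms are uniform on $\mathcal X\times\Omega$. Start from the following buses, where $1\le k\le q$ and each line is listed once.

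| Bus | Inertia | Damping | Lines and susceptances |
|---|---|---|---|
| $3$ | $\xi^{-2}$ | $1$ | to bus 1: $1$; to bus 2: $1$ |
| $4$ | $1$ | $\xi^{-1}$ | to bus 1: $1$; to bus 2: $\xi\gamma$ |
| $5$ | $\xi^{-1}$ | $1$ | to bus 1: $1$ |
| $5+k$ | $1$ | $d_k$ | to bus 1: $\xi^2u_k/e_k$; to bus 2: $e_k$; to bus 4: $\xi v_k/e_k$; to bus 5: $\xi w_k/e_k$ |

These buses form two blocks, $\{3\}$ and $\{4,\dots,N\}$, joined only through buses $1,2$. The contribution of a block to $-\Lambda_{12}$ is the flow it sends into bus 1 when $\theta_1=0$, $\theta_2=1$ and the block has no injections.

The first block contributes $(\xi^{-2}s^2+s+2)^{-1}=\xi^2s^{-2}+O(\xi^4)$. In the second block, multiply the equations of buses 4 and 5 by $\xi$. The system becomes a small perturbation of an invertible diagonal one, and its solution is

$$\theta_{5+k}=\frac{e_k}{S_k}+O(\xi),\qquad \theta_4=\frac{\xi^2}{s}\Bigl(\gamma+\sum_k\frac{v_k}{S_k}\Bigr)+O(\xi^3),\qquad \theta_5=\frac{\xi^2}{s^2}\sum_k\frac{w_k}{S_k}+O(\xi^3).$$

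By (5), the second block contributes

$$\theta_4+\theta_5+\xi^2\sum_k\frac{u_k}{e_k}\theta_{5+k}=\xi^2\,\frac{s^2+c_0-F}{s^2}+O(\xi^3).$$

To *scale* a block is to multiply all its inertias, dampings and incident susceptances by one factor. This multiplies its contribution by that factor.

- In $\mathcal G$, scale the blocks by $\xi^{-3}$ and $2\xi^{-2}$.
- In $\mathcal G'$, scale them by $\xi^{-3}+c_0\xi^{-2}$ and $\xi^{-2}$, and add the line $(1,2)$ with susceptance $1$.

The row hypothesis of Lemma 4.1 holds. With $Y=-\Lambda_{12}$ and $Y'=-\Lambda'_{12}$, we obtain

$$\xi Y=s^{-2}+O(\xi),\qquad Y'-Y=s^{-2}F+O(\xi). \tag{6}$$

*Step 3: the disturbed buses.* Give buses $1,2$ damping $1$ in both grids. Their inertia matrix is $\xi^{-7}I$ in $\mathcal G$ and $\xi^{-7}E$ in $\mathcal G'$, where $E=\operatorname{diag}(1+\xi t,1-\xi t)$. For small $\xi$, all parameters are positive, and both graphs are connected.

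Now $\Lambda=\xi^{-7}s^2I+Z$ and $\Lambda'=\xi^{-7}s^2E+Z'$, where $Z,Z'$ are symmetric and $O(\xi^{-3})$. Therefore

$$T_0=E+\xi^7s^{-2}(Z'-EZ)+O(\xi^8).$$

By (6),

$$T_{12}=-\xi^7s^{-4}\bigl(F-t+O(\xi)\bigr),\qquad T_{21}=-\xi^7s^{-4}\bigl(F+t+O(\xi)\bigr).$$

Also $T_{11},T_{22}=1+O(\xi)$. It follows that

$$Q(x,\omega):=\xi^{-14}\omega^8\,\frac{T_{12}T_{21}}{T_{11}T_{22}}=F(\mathrm i\omega)^2-t^2+O(\xi). \tag{7}$$

*Step 4: exact equality.* Fix $\xi$ small enough. By (7) and the choice of $t$, $\operatorname{Re}Q<0$ on $\mathcal X\times\Omega$. By (4) and (7), the continuous function $x\mapsto\operatorname{Im}Q(x,\omega_l)$ is strictly positive on one of the faces $x_l=\omega_l^2\pm\varrho$ and strictly negative on the other.

The Poincaré–Miranda theorem [11] states that continuous functions on a box, one for each coordinate and with these boundary signs, have a common zero. At that zero, (3) holds at every point of $\Omega$. Choose $P_0,P_0'$ at these points as described after (3), and extend them to smooth, even, positive spectra. Lemma 4.1 gives both claims. $\blacksquare$

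The two graphs have the same pairs of buses within two hops. Knowing the two-hop graph, which the first stage of [1] estimates, therefore does not help.

The example also survives discretization. The bilinear map used in [2] only relabels frequencies. For the forward difference used in [1], the strict inequalities in Step 4 persist for all sufficiently small sampling periods.

## 5. RESULTS FOR A WHOLE BAND

We now keep the parameters bounded and give the observer a whole band $\mathcal I=[\omega_-,\omega_+]$, where $0<\omega_-<\omega_+$. Positive constants $c,C$ may depend on the band and may change from line to line. A *ladder* consists of two paths of $n$ buses, called rails, with a rung joining each pair of corresponding buses.

**THEOREM 5.1.** *For every sufficiently small $\delta>0$ and every $n\ge\delta^{-2}$, there is a ladder on $N=2n$ buses with inertias in $\{1/2,1\}$, dampings $D_j=\delta M_j$ and susceptances in $[c,C]$ that has the following property. Drive the two ends of the first rung with unit white noise. Drive the other buses with white noise of zero or sufficiently small common intensity. Then the ladder and the same ladder without its first rung are $\varepsilon$-close on $\mathcal I$, where*

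$$\varepsilon=e^{-c\delta n}+\exp(-e^{c/\delta}).$$

The example starts from a familiar fact: in its pass band, a long uniform chain with a half-inertia end bus acts like a pure damper. For a suitable rung, the outage then changes the phase of the antisymmetric response and leaves its magnitude unchanged. Damping spoils this balance. We restore it by adjusting the susceptances slightly.

Fix $0<\alpha<\omega_-$ and $\beta>\omega_+$. Let $\nu_0$ be the arcsine probability measure on $[\alpha^2,\beta^2]$. The next lemma is proved in Appendix A.

**LEMMA 5.2.** *For small $y>0$ there is a probability measure $\nu=w\nu_0$ with $|w-1|\le C\sqrt y$ such that $m(\lambda)=\int(x-\lambda)^{-1}d\nu(x)$ satisfies*

$$\bigl|\operatorname{Re}m((\omega+\mathrm iy)^2)\bigr|\le\exp(-e^{c/y})\qquad\text{for all }\omega\in\mathcal I .$$

**Proof of Theorem 5.1.** Take $y=\delta/2$. Let $\pi_k,\pi_k^0$ be the monic orthogonal polynomials of $\nu,\nu_0$. Let $J$ be the symmetric tridiagonal matrix, indexed by $0,\dots,n-1$, with

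$$J_{kk}=\frac{\int x\pi_k^2\,d\nu}{\|\pi_k\|_\nu^2},\qquad J_{k,k+1}=-\frac{\|\pi_{k+1}\|_\nu}{\|\pi_k\|_\nu}.$$

Each orthogonal polynomial minimizes its own norm among monic polynomials of its degree. Hence $\|\pi_k\|_\nu^2$ and $\|\pi_k\|_{\nu_0}^2$ are both $(1+O(\sqrt y))\|\pi_k^0\|_{\nu_0}^2$. By orthogonality,

$$\|\pi_k-\pi_k^0\|_{\nu_0}^2=\|\pi_k\|_{\nu_0}^2-\|\pi_k^0\|_{\nu_0}^2=O(\sqrt y)\,\|\pi_k^0\|_{\nu_0}^2 .$$

So the entries of $J$ are within $O(y^{1/4})$ of their Chebyshev values, uniformly in $k$. With $b=(\beta^2-\alpha^2)/4$, these values are $\alpha^2+2b$ on the diagonal, $-\sqrt2\,b$ at $(0,1)$, and $-b$ elsewhere next to the diagonal.

Give both buses of rung $k$ inertia $M_k$, where $M_0=1/2$ and $M_k=1$ otherwise. Set $b_{-1}=b_{n-1}=0$ and

$$b_k=\sqrt{M_kM_{k+1}}\,|J_{k,k+1}|,\qquad r_k=\tfrac12\bigl[M_k(J_{kk}+y^2)-b_{k-1}-b_k\bigr].$$

Both rails have susceptances $b_0,\dots,b_{n-2}$, and rung $k\ge1$ has susceptance $r_k$. The first rung is absent in $\mathcal G$ and has susceptance $2r_0$ in $\mathcal G'$. As $y\to0$, the rail susceptances tend uniformly to $b$. The rung susceptances tend uniformly to $\alpha^2/2$, except the last, which tends to $(\alpha^2+b)/2$. Thus all susceptances lie in $[c,C]$.

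Put $\lambda=(\omega+\mathrm iy)^2$ and $m_n=((J-\lambda)^{-1})_{00}$. This is the $n$-point Gauss quadrature of the integral $m(\lambda)$. The rule has positive weights and is exact up to degree $2n-1$.

A function holomorphic and bounded by $K$ inside the Bernstein ellipse of parameter $R$ has polynomial approximations of degree $d$ with error at most $2KR^{-d}/(R-1)$ [12, Theorem 8.2]. Since $\operatorname{Im}\lambda\ge2\omega_-y$, this applies to $(x-\lambda)^{-1}$ with $R=1+cy$ and $K=C/y$. Together with Lemma 5.2, it gives

$$|\operatorname{Re}m_n|\le Cy^{-2}e^{-cyn}+\exp(-e^{c/y})\qquad\text{on }\mathcal I. \tag{8}$$

Let $\rho=4r_0$. On vectors that are antisymmetric between the rails, $A(\mathrm i\omega)$ acts as

$$M^{1/2}\bigl(J-\rho\,\mathbf e_0\mathbf e_0^T-\bar\lambda\bigr)M^{1/2},\qquad M=\operatorname{diag}(M_0,\dots,M_{n-1}).$$

Label the ends of the first rung as buses $1,2$, and let $v=(1,-1,0,\dots,0)^T$. Then $T=I+2r_0vv^TA^{-1}$. The Sherman–Morrison formula gives $v^TA^{-1}v=4\bar m_n/(1-\rho\bar m_n)$. By the symmetry between the rails, $T_0$ has orthogonal eigenvectors $(1,1)$ and $(1,-1)$, with eigenvalues

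$$1\qquad\text{and}\qquad\tau=\frac{1+\rho\bar m_n}{1-\rho\bar m_n}.$$

The right side of (8) is small, so $|1-\rho m_n|\ge1/2$. Hence

$$|\tau|^2=1+\frac{4\rho\operatorname{Re}m_n}{|1-\rho m_n|^2}=1+O(|\operatorname{Re}m_n|).$$

Apply Lemma 4.1 with $P_0=P_0'=I$. Since $n\ge\delta^{-2}$ and $\delta$ is small, the prefactors are absorbed by decreasing $c$. $\blacksquare$

An *in-band measurement* is a real linear functional of the angle trajectories whose frequency response is square integrable and supported in $\pm\mathcal I$. One sample of an ideally band-pass filtered meter is an example.

**COROLLARY 5.3.** *Let the noise in Theorem 5.1 be Gaussian. Any test for the outage that uses $K$ non-adaptive in-band measurements and has both error probabilities at most $1/4$ needs $K\ge\varepsilon^{-2}$. For a suitable $\delta$ of order $1/\log N$, this gives $K\ge\exp(cN/\log N)$.*

**Proof.** Integrating the inequalities of Definition 1 shows that the two covariance matrices satisfy $e^{-\varepsilon}\Sigma'\preceq\Sigma\preceq e^\varepsilon\Sigma'$. Diagonalize them simultaneously on their common range. The Kullback–Leibler divergence is then a sum of at most $K$ terms $(e^z-1-z)/2$ with $|z|\le\varepsilon\le1$, so it is at most $K\varepsilon^2/2$. By Pinsker's inequality, the total variation distance is at most $\varepsilon\sqrt K/2$. The test requires it to be at least $1/2$. For the last claim, take $\delta=c/\log n$. $\blacksquare$

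The next theorem shows that the doubly exponential rate cannot be improved. It also shows that the difficulty disappears at high frequencies, even with quiet buses. Let $\mathcal C(\kappa,\delta)$ be the class of grids, of any size, with

$$\kappa^{-1}\le M_j\le\kappa,\qquad \delta\le D_j/M_j\le\kappa,\qquad b_{jk}\ge\kappa^{-1}\text{ on lines},\qquad \sum_kb_{jk}\le\kappa .$$

**THEOREM 5.4.** *Let $0<\delta\le1$. Suppose that two grids in $\mathcal C(\kappa,\delta)$ disagree on the line $(j,k)$, and that $\phi_k>0$ at the frequencies considered.*

*(a) If they are $\varepsilon$-close on $\mathcal I$, then $\varepsilon\ge\exp(-e^{C/\delta})$, where $C$ depends only on $\kappa$ and $\mathcal I$.*

*(b) There is $R_1(\kappa)$ such that closeness at a single $\omega\ge R_1(\kappa)$ forces $e^\varepsilon-1\ge(2\kappa^4\omega^4)^{-1}$.*

The proof is in Appendix B.

## 6. CONCLUSIONS

For connected, fully metered grids with unknown positive parameters, separating topologies uniformly in the disturbance spectra takes $4N+O(1)$ frequency points. Their placement affects only the additive constant. With bounded parameters, one sufficiently high frequency is enough. A fixed band among the natural frequencies can instead require accuracy that is doubly exponential in the inverse damping.

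Both lower bounds rely on very unequal disturbances. We have not determined whether exact coincidence at an unbounded number of points is possible when every bus is disturbed.

## APPENDIX

### A. PROOF OF LEMMA 5.2

Let $\mathcal P$ denote convolution with the Poisson kernel $y/(\pi(t^2+y^2))$. The function

$$\ell(\zeta)=-\tfrac12\log\bigl[(\zeta^2-\alpha^2)(\beta^2-\zeta^2)\bigr]$$

is holomorphic on the disc with diameter $(\alpha,\beta)$ and real on that diameter. Steps 1–3 construct a real odd function $g$, supported in a fixed compact subset of $\pm(\alpha,\beta)$, such that

$$|g|\le Cy,\qquad|g'|\le C,\qquad \bigl|\operatorname{Im}\ell(\omega+\mathrm iy)+\mathcal Pg(\omega)\bigr|\le\exp(-e^{c/y})\ \text{ on }\mathcal I. \tag{9}$$

*Step 1: an analytic cutoff.* Let $\mathcal I_k=[\omega_--ka,\omega_++ka]$, with $a>0$ fixed so that $\mathcal I_6\subset(\alpha,\beta)$. The function $\sigma(z)=(1+e^{-\sinh z})^{-1}$ is holomorphic and bounded on $|\operatorname{Im}z|\le1$, since a pole would require $\operatorname{Re}z=0$ and $|\sin\operatorname{Im}z|\ge\pi$. Put

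$$\Xi(z)=\sigma\Bigl(\frac{z-\omega_-+a}{2y}\Bigr)\sigma\Bigl(\frac{\omega_++a-z}{2y}\Bigr),\qquad\varepsilon_0=\exp\Bigl(-\tfrac12\sinh\frac a{2y}\Bigr).$$

On $|\operatorname{Im}z|\le2y$, the function $\Xi$ is uniformly bounded. It equals $1+O(\varepsilon_0)$ on $\mathcal I$. Because $\cos1>1/2$, it is $O(\varepsilon_0)$ when $\operatorname{Re}z$ is outside the interior of $\mathcal I_2$.

*Step 2: an approximate inverse of $\mathcal P$.* Let $\mathcal B$ be the real Banach space of bounded holomorphic functions on the open disc with diameter $\mathcal I_4$ that are real on the real axis, with the supremum norm. Fix smooth cutoffs $\psi_1,\psi_2$, equal to $1$ on $\mathcal I_2,\mathcal I_5$ and supported in $\mathcal I_3,\mathcal I_6$, respectively. For $u\in\mathcal B$, set

$$v=\Xi u,\qquad f(t)=\psi_1(t)\bigl[v(t+\mathrm iy)+v(t-\mathrm iy)\bigr],\qquad h=\mathcal P(v\mathbf 1_{\mathcal I_2}).$$

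Split the Poisson kernel into partial fractions. For $\omega\in\mathcal I$, up to an error $O(\varepsilon_0\|u\|)$, the quantity $2\pi\mathrm i\,\mathcal Pf(\omega)$ equals

$$\int_{\mathcal I_2+\mathrm iy}\Bigl(\frac1{z-\omega-2\mathrm iy}-\frac1{z-\omega}\Bigr)v\,dz+\int_{\mathcal I_2-\mathrm iy}\Bigl(\frac1{z-\omega}-\frac1{z-\omega+2\mathrm iy}\Bigr)v\,dz .$$

By Cauchy's formula, the two terms with $1/(z-\omega)$ give $2\pi\mathrm i\,v(\omega)$. The other two can be moved to $\mathcal I_2$ without crossing a pole. There they form the Poisson kernel at height $2y$, which is the kernel of $\mathcal P^2$. All vertical segments contribute $O(\varepsilon_0\|u\|)$. Hence

$$\mathcal Pf=u+\mathcal Ph+O(\varepsilon_0\|u\|)\qquad\text{on }\mathcal I.$$

*Step 3: removing the remainder.* Put $g_+=f-\psi_2h$ and $g(t)=g_+(t)-g_+(-t)$. On $\mathcal I$,

$$\mathcal Pg=u+\mathcal Ru+O(\varepsilon_0\|u\|),\qquad \mathcal Ru:=\mathcal P\bigl[(1-\psi_2)h-g_+(-\,\cdot)\bigr].$$

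The function in brackets is bounded by $C\|u\|$ and vanishes on $\mathcal I_5$. For $z$ in the disc and $t\notin\mathcal I_5$, we have $|t-z|\ge a$, and the kernel is at most $Cy/|t-z|^2$ in modulus. So $\mathcal R$ is a linear operator on $\mathcal B$ of norm $O(y)$.

The function $u_0(z)=[\ell(z+\mathrm iy)-\ell(z-\mathrm iy)]/(2\mathrm i)$ belongs to $\mathcal B$ and has norm $O(y)$. For small $y$, a Neumann series solves $u+\mathcal Ru=-u_0$ with $\|u\|=O(y)$. Cauchy's estimate for $v$ and differentiation of the kernel for $h$ give $|g'|\le C\|u\|/y$. This proves (9).

*Step 4: the measure.* Define

$$m_0(\lambda)=\int\frac{d\nu_0(x)}{x-\lambda},\qquad G(\lambda)=\frac1\pi\int_{\alpha^2}^{\beta^2}\frac{g(\sqrt x)}{x-\lambda}\,dx,\qquad m=m_0e^G.$$

By (9), $g(\sqrt x)$ has Hölder-$\frac12$ norm $O(\sqrt y)$. The Cauchy transform of a Hölder function with fixed compact support has continuous one-sided boundary values and is bounded by a constant times the Hölder norm (Plemelj–Privalov [13]). Thus $|G|\le C\sqrt y$.

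The function $m$ is holomorphic off $[\alpha^2,\beta^2]$ and commutes with conjugation. It satisfies $|m|\le C|m_0|$, and $m\sim-1/\lambda$ at infinity. The boundary values of $m_0$ inside the interval are purely imaginary. Cauchy's formula therefore gives

$$m(\lambda)=\int\frac{w(x)\,d\nu_0(x)}{x-\lambda},\qquad w(x)=\operatorname{Re}e^{G(x+\mathrm i0)}=1+O(\sqrt y),$$

and $w\nu_0$ has mass one.

Finally, let $\zeta=\omega+\mathrm iy$ with $\omega\in\mathcal I$. Then $m_0(\zeta^2)=\mathrm ie^{\ell(\zeta)}$. Since $g$ is odd, $\operatorname{Im}G(\zeta^2)=\mathcal Pg(\omega)$. Hence

$$\operatorname{Re}m(\zeta^2)=-|m(\zeta^2)|\,\sin\bigl(\operatorname{Im}\ell(\zeta)+\mathcal Pg(\omega)\bigr).$$

Here $|m(\zeta^2)|\le C$, so (9) completes the proof. $\blacksquare$

### B. PROOF OF THEOREM 5.4

Constants here may also depend on $\kappa$. There is $R_0(\kappa)$ such that $\|T\|,\|T^{-1}\|\le C(\kappa)$ for $|s|\ge R_0$. Lemma 3.2 and Cauchy's estimates then give

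$$|\Gamma(s)+\mu s^{-4}|\le C(\kappa)|s|^{-5}\qquad\text{for }|s|\ge2R_0, \tag{10}$$

where $\mu\ge\kappa^{-4}$. Thus $\operatorname{Re}\Gamma(\mathrm i\omega)\le-\mu/(2\omega^4)$ for large $\omega$, and Lemma 3.1 proves (b).

For (a), put $f(\zeta)=[\Gamma(\mathrm i\zeta)-\Gamma(-\mathrm i\zeta)]/(2\mathrm i)$, so that $f(\omega)=\operatorname{Im}\Gamma(\mathrm i\omega)$ for real $\omega$. Integrating $s^3\Gamma(s)$ around the right half plane yields a sum rule of Bode type:

$$\int_0^\infty\omega^3f(\omega)\,d\omega=-\frac{\pi\mu}2. \tag{11}$$

If $|\operatorname{Re}s|\le\delta/4$, the matrix $\operatorname{Im}A(s)=(\operatorname{Im}s)(2M\operatorname{Re}s+D)$ is definite for $\operatorname{Im}s\ne0$. This gives $\|A(s)^{-1}\|\le2\kappa/(\delta|\operatorname{Im}s|)$, and likewise for $A'$. So on bounded sets,

$$|f(\zeta)|\le\frac C{(\delta\operatorname{Re}\zeta)^2}\qquad\text{for }\operatorname{Re}\zeta>0,\ |\operatorname{Im}\zeta|\le\delta/4. \tag{12}$$

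By (10), the part of the integral (11) beyond $R$ is $O(1/R)$. By (12), the part below $c_1\delta$ is $O(c_1^2)$. Fix $R>\omega_+$ large and $c_1<\min(1/2,\omega_-,\omega_+-\omega_-)$ small. Then some $\omega_*\in[c_1\delta,R]$ has $|f(\omega_*)|\ge c$.

Let $r=c_1\delta/8$. By (12), $|f|\le K:=C\delta^{-4}$ on every disc of radius $4r$ centered in $[c_1\delta,R]$, and we may take $K\ge1$. Put

$$a(x)=K^{-1}\max_{[x-r,x+r]}|f|.$$

The two-constants theorem [14] bounds $\log|f|$ by the average of its boundary bounds under harmonic measure. Apply it to the disc about $x$ slit along $[x-r,x+r]$. It gives $a(x')\le a(x)^\vartheta$ whenever $|x'-x|\le r$, with an absolute constant $\vartheta\in(0,1)$.

We may assume $e^\varepsilon-1<1$. At the midpoint of $\mathcal I$, Lemma 3.1 gives $a\le e^\varepsilon-1$. At most $C/\delta$ steps lead from there to $\omega_*$. Therefore

$$c\delta^4\le(e^\varepsilon-1)^{\vartheta^{C/\delta}},$$

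which implies $\varepsilon\ge\exp(-e^{C/\delta})$ after increasing $C$. $\blacksquare$
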